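# Post-imputation inference for proteomic data with abundance-dependent missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mass spectrometry, the chance that a peptide is detected can depend on its abundance. Doubly robust post-imputation tests assume that it does not, and can otherwise reject a true null hypothesis with probability tending to one. We determine when imputation still adds power if this dependence is unknown. For tests that must hold their level peptide by peptide, it adds no local power, under a mild nondegeneracy condition. The answer changes when the level is required on average over peptides, which is what false discovery rate control uses. We construct tests that asymptotically hold the average level under arbitrary self-censoring, for any bounded imputation rule and any dependence between peptides. Under a logistic missing-at-random model they have the local power of the augmented doubly robust test. If $p$ peptides share an unknown monotone detection curve, all but a vanishing fraction of them attain the power of an oracle that knows the curve, provided $p^3/(n\rho)\to\infty$. Here $n$ is the sample size and $\rho\in[1,p]$ measures how far apart the abundance distributions lie. The curve need not be smooth or identified. A matching lower bound shows that this threshold, which ranges from $n^{1/3}$ to $n^{1/2}$ peptides, is sharp.

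**Keywords:** proteomic data, post-imputation inference, missing not at random, self-censoring, false discovery rate.

## 1. Introduction

A proteomic experiment measures thousands of correlated peptides, and many of the measurements are missing. The correlation makes it possible to predict a missing abundance from other peptides in the same sample. Treating such predictions as data creates false discoveries, because signal from differentially abundant peptides passes into null ones.

Moon, Du, Lei and Roeder (2024) remove this bias with an augmented doubly robust estimator. It keeps the precision gained from high-dimensional imputation, and its validity rests on missingness at random (MAR). They argue that MAR is a fair approximation for their data, while noting that scarce peptides are detected less often. In label-free experiments this effect is well documented and is described by a detection probability curve (Li and Smyth, 2023). When detection depends on the value itself, which is called *self-censoring*, the doubly robust correction is biased. A test that uses only the peptide under study remains valid. The analyst therefore seems to face a choice between power and protection against self-censoring.

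This paper shows when that choice is forced and when it is not.

1. **For individually valid tests it is forced.** A test that holds its level under all self-censoring mechanisms gains no local power from other peptides (Theorem 2.1).
2. **For tests that are valid on average it is not.** We give tests whose average level is controlled under arbitrary self-censoring (Theorem 2.3). Under MAR they match the test of Moon et al. (Theorem 2.5). Under an unknown monotone curve shared by a group of $p$ peptides, they match the test that uses the true curve as soon as $p\gg(n\rho)^{1/3}$ (Theorem 2.6).
3. **This group size is necessary.** If $p=O\{(n\rho)^{1/3}\}$, there are models in which the oracle gains from imputation and no valid procedure gains anything (Theorem 4.1).

Estimating a detection curve is an ill-posed inverse problem, and the curve may not be identified at all. We never solve that problem. The bias that a wrong curve causes in the test for one peptide is itself the mean of an observable quantity. No single such bias can be estimated to within $o(n^{-1/2})$. Their root mean square over peptides can be certified to be that small, provided the augmentation terms are nearly uncorrelated across peptides. This proviso can also be checked from the data. The true curve satisfies it even when the abundances are strongly correlated. Any curve that meets both requirements can be used for testing, however far it is from the truth.

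**Other related works.** Inference with black-box imputations under nonmonotone missingness has been developed mainly for ignorable mechanisms (Zhao and Candès, 2025; Xu et al., 2025). In proteomics, Ahlmann-Eltze and Anders (2019) and Li and Smyth (2023) treat self-censoring with parametric curves shared across features.

Nonparametric approaches use the other outcomes as shadow variables. They require completeness (D'Haultfœuille, 2010; Y. Li et al., 2023) or the solvability of a dual integral equation (W. Li et al., 2023; Bennett et al., 2022). They also need parametric models or convergence rates for the nuisance functions. Bücker (2026) studies the difficulties caused by a weak shadow variable. Van der Laan, Kallus and Bibaut (2025) use many instruments to identify a functional asymptotically. We need no identification condition, but we test for association and do not estimate a full-data effect size.

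Armstrong (2022) showed that average level control suffices for several false discovery rate (FDR) guarantees. Ling et al. (2026) use many parallel tasks to learn a distribution of biases, and arXiv:2612.13856 studies confidence balls that adapt to the bias of an auxiliary study. These papers take the biased estimators as given. Here the estimators must first be made nearly unbiased by fitting an infinite-dimensional mechanism from dependent outcomes.

Several ingredients are borrowed. The cross-product statistic comes from split-sample instrumental variables and high-dimensional mean testing (Angrist and Krueger, 1995; Chen and Qin, 2010). The calibration loss is that of Tan (2020). Hiding a variable in the fine structure of a continuous one follows Robins and Ritov (1997) and Shah and Peters (2020). The last lower bound uses a Kashin representation (Lyubarskii and Vershynin, 2010).

Section 2 presents the model, the estimator and its properties. Section 3 gives the multiple testing procedure. Section 4 shows that the threshold is sharp, and Section 5 discusses limitations. All proofs are in Appendix A.

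## 2. Method

### 2.1 Background

We observe $n$ independent copies of $(A,X,U,C,C\odot Y)$. Here $A\in\mathbb R$ is the phenotype, $X\in\mathbb R^q$ holds an intercept and other covariates, and $W=(A,X)$. The vector $Y\in\mathbb R^p$ holds the abundances of a group of target peptides, and $C_j\in\{0,1\}$ indicates that $Y_j$ is detected. The auxiliary variable $U$ is arbitrary. Typically it contains everything recorded on the peptides outside the group. We test

$$H_{0j}:\ Y_j\perp A\mid X,\qquad j=1,\dots,p,$$

and write $\mathcal H_0$ for the set of true nulls. By self-censoring we mean only that the phenotype affects detection through abundance and covariates:

$$C_j\perp A\mid (Y_j,X).\tag{1}$$

This allows a different curve for each peptide, hard detection limits, and dependence among the $C_j$.

Under (1) and $H_{0j}$, the pair $(C_j,C_jY_j)$ is independent of $A$ given $X$. Put $a=A-\mathbb E[A\mid X]$. For any within-peptide score $G_j=g_j(X,C_j,C_jY_j)$, the parameter

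$$\tau_j=\mathbb E[aG_j]\tag{2}$$

therefore vanishes under $H_{0j}$. We test against $\tau_j>0$; the other direction is symmetric.

Let $\delta_j=\Pr(C_j=1\mid X)$, $\mu_j=\mathbb E[Y_j\mid X]$ and $\nu_j=\mathbb E[Y_j\mid W,U]$. The pseudo-outcome of Moon et al. splits as

$$\nu_j+\frac{C_j}{\delta_j}(Y_j-\nu_j)=\underbrace{\mu_j+\frac{C_j}{\delta_j}(Y_j-\mu_j)}_{G_j}-\Big(\frac{C_j}{\delta_j}-1\Big)\underbrace{(\nu_j-\mu_j)}_{h_j(W,U)}.\tag{3}$$

The first part is a within-peptide score. The second, the *augmentation*, carries all the information from other peptides and all the risk.

For example, let $A$ and $Y$ be independent fair signs, with detection probability $1/2+Y/4$. Let $U=Y$ if $A=1$ and $U=0$ otherwise. Then $\delta=1/2$ and $\nu=U$. The pseudo-outcome has mean $0$ when $A=1$ and mean $1/2$ when $A=-1$. The two-sided doubly robust test thus rejects a true null with probability tending to one, even with exact nuisance functions.

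The first theorem shows that no repair made one peptide at a time can keep the gain in power. Take one target peptide, no covariates, and a fair sign $A$. Write $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 2.1 (No gain for individually valid tests).** *Let $P_0$ be a law with the following properties:*

- *$Y\perp A$, and $Y$ has a continuous distribution function;*
- *$\Pr(C=1\mid A,Y,U)=\pi(Y)$ is bounded away from 0 and 1;*
- *within each group, no nonconstant function of $Y$ almost surely equals a function of $U$.*

*For bounded $s$ with $\mathbb E_{P_0} s(Y)=0$, let $P_n$ have density $1+n^{-1/2}As(Y)$ with respect to $P_0$. Let $\phi_n$ be possibly randomized tests of size at most $\alpha+o(1)$ over all laws in which $Y\perp A$ and $\Pr(C=1\mid A,Y,U)$ is a function of $Y$. Then*

$$\limsup_n\ \mathbb E_{P_n}\phi_n\le\Phi\big\{(\mathbb E_{P_0} G^2)^{1/2}-z_\alpha\big\},\qquad G=Cs(Y)+(1-C)\,\mathbb E_{P_0}[s(Y)\mid C=0].$$

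*The sign-flip test based on $\sum_iA_iG_i$, which ignores $U$, attains the bound.*

The proof uses only null mechanisms within $O(n^{-1/2})$ of $\pi$. Thus even very small unrestricted departures from MAR remove the whole benefit of imputation.

### 2.2 A doubly robust estimator with a bias check

*Notation.* We write $\operatorname{avg}_j$ for $p^{-1}\sum_{j=1}^p$. On $\mathbb R^p$ we use $\langle u,v\rangle=\operatorname{avg}_ju_jv_j$ and $\|u\|^2=\langle u,u\rangle$, while $|\cdot|$ is the ordinary Euclidean norm. The symbol $Pf$ is the expectation over a new observation, with fitted quantities held fixed. The relation $\lesssim$ hides constants that depend only on $q$ and the bounds in the assumptions. The law and $p$ may change with $n$, so the results below are uniform over the stated models.

As in the theory of Moon et al., the functions $g_j$ and the imputation rules $h_j(W,U)$ are trained on independent data and treated as fixed. They need not estimate anything consistently.

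**Assumption 2.2.** The dimension $q$ is fixed, and for a constant $K$:

- (a) $|A|,|X|,|g_j|,|h_j|\le K$, the smallest eigenvalue of $\mathbb E[XX^T]$ is at least $1/K$, and $p\le n^K$;
- (b) $\mathbb E[A\mid X]=\theta^TX$;
- (c) $1/K\le\Pr(C_j=1\mid X)\le1-1/K$.

Choose $\varepsilon=\varepsilon_n\to0$ with $\varepsilon\ge1/\log n$. Split the sample into blocks $I_0,\dots,I_4$ of size $m=\lceil\varepsilon n\rceil$ and a main block $I_5$ of size $n'=n-5m$. Let $\mathbb P_l$ be the average over $I_l$.

On $I_0$, regress $A$ and $G_j$ on $X$ by least squares, with coefficients $\hat\theta$ and $\hat\zeta_j$. The unaugmented score is

$$B_j=\hat a\,(G_j-\hat\zeta_j^TX),\qquad \hat a=A-\hat\theta^TX.$$

A *candidate augmentation* is an $\mathbb R^p$-valued function $M$ of one observation, fitted in any way on $I_0\cup I_1\cup I_2$. We require only that its components be bounded by a constant with probability tending to one. Define

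$$Q_{ll'}(M)=m\langle\mathbb P_lM,\mathbb P_{l'}M\rangle,\qquad\hat\sigma_l^2(M)=p^{-1}\lambda_{\max}(\mathbb P_lMM^T).$$

On independent blocks, the first statistic is unbiased for $m\|PM\|^2$. The second measures whether its error averages out over peptides. The candidate passes the *bias check* if

$$Q_{34}(M)\le\varepsilon^2\quad\text{and}\quad\hat\sigma_3^2(M)\le\varepsilon^5.\tag{4}$$

Set $\hat M=M$ if it passes and $\hat M=0$ otherwise. Let $\hat V_j$ be the sample variance of $B_j-\hat M_j$ on $I_5$. The estimator and p-value are

$$\hat\tau_j=\mathbb P_5(B_j-\hat M_j),\qquad\mathsf p_j=1-\Phi\left(\frac{\sqrt{n'}\,\hat\tau_j}{\max(\hat V_j,\sqrt\varepsilon)^{1/2}}\right).\tag{5}$$

Write $\operatorname{bias}_j=P(B_j-\hat M_j)-\tau_j$ and $V_j=\operatorname{Var}_P(B_j-\hat M_j)$.

**Theorem 2.3 (Validity under arbitrary self-censoring).** *Under Assumption 2.2, every candidate augmentation gives $n\operatorname{avg}_j\operatorname{bias}_j^2=O_P(\varepsilon)$. If (1) also holds, then for every $t\in(0,1/2)$,*

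$$\frac1p\sum_{j\in\mathcal H_0}\{\Pr(\mathsf p_j\le t)-t\}_+\longrightarrow0.$$

### 2.3 Fitting the augmentation

To gain power, the candidate must reduce variance and pass the check. We fit it under the following model, which plays no role in validity. Let $\Omega$ be the class of nonincreasing functions from $\mathbb R$ to $[1/K,K]$. Let $F_j$ be the law of $Y_j$ given $C_j=1$, and put $\bar F=\operatorname{avg}_jF_j$.

**Assumption 2.4 (Shared detection curve).**

- (a) Given $(W,U,Y)$, the $C_j$ are independent, with success probabilities $\pi_j$ satisfying
$$\frac{1-\pi_j}{\pi_j}=\omega^*(Y_j)\exp(\gamma_j^TX),\qquad\omega^*\in\Omega,\quad|\gamma_j|\le K.$$
- (b) $F_j\le\rho\bar F$ as measures, for all $j$ and a known $\rho\in[1,p]$.

Each peptide has its own logistic coefficients, and only the effect of abundance is shared. The case $\omega^*\equiv1$ is a logistic MAR model. Part (b) always holds with $\rho=p$. It holds with bounded $\rho$ when the observed abundances have comparable densities.

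On $I_0$, regress $\hat ah_j$ on $X$ among the samples with $C_j=0$. Call the coefficient $\hat\lambda_j$ and put $J_j=\hat ah_j-\hat\lambda_j^TX$. For $\omega\in\Omega$, define

$$\hat\gamma_j(\omega)=\arg\min_\gamma\ \mathbb P_0\big[C_j\omega(Y_j)e^{\gamma^TX}-(1-C_j)\gamma^TX\big],\tag{6}$$

$$M_j^\omega=\big\{C_j\omega(Y_j)e^{\hat\gamma_j(\omega)^TX}-(1-C_j)\big\}J_j.\tag{7}$$

Any coefficient that is not uniquely defined is set to zero.

The benchmark uses the same $g_j$ and $h_j$ with the true detection probabilities. Let $\zeta_j$ and $\lambda_j$ be the population regression coefficients, and put

$$B_j^*=a(G_j-\zeta_j^TX),\qquad M_j^*=(C_j/\pi_j-1)(ah_j-\lambda_j^TX).$$

The variance without imputation is $V_j^0=\operatorname{Var}(B_j^*)$. The oracle variance is $V_j^*=\operatorname{Var}(B_j^*-M_j^*)$.

**Theorem 2.5 (No loss under MAR).** *Let Assumptions 2.2 and 2.4(a) hold with $\omega^*\equiv1$, and let $p\varepsilon^5\to\infty$. Use the candidate (7) with $\omega\equiv1$. Then $\max_j\sqrt n\,|\operatorname{bias}_j|$ and $\max_j|V_j-V_j^*|$ tend to zero in probability.*

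*Suppose also that $Y_j=\beta_jA+\vartheta_j^TX+e_j$ is bounded, with $\mathbb E[e_j\mid W]=0$ and $\beta_j\to0$. Let $g_j,h_j$ be formed as in (3) from bounded, $L_2$-consistent estimates of $\mu_j,\nu_j,1/\delta_j$. Then*

$$\tau_j=\beta_j\{\mathbb Ea^2+o(1)\},\qquad V_j=\mathbb E\big[a^2\{e_j^2+(1/\delta_j-1)(Y_j-\nu_j)^2\}\big]+o_P(1).$$

After division by $(\mathbb Ea^2)^2$, the last expectation is the entry for $A$ of the covariance $\Sigma_{UW}$ of Moon et al., computed with the same $U$. Since $\varepsilon$ may decrease arbitrarily slowly, protection against self-censoring costs no local power once $p\to\infty$.

When the curve is unknown, we search over $\Omega$. Set

$$d=\min\{(n\rho)^{1/3},n^{1/2}\},\quad\kappa=\min\{p/d,\,n^{1/12}\},\quad\eta=\frac1{d\sqrt\kappa},\quad\varepsilon=\frac1{\log\kappa}.$$

Call $\omega$ *admissible* if

$$Q_{12}(M^\omega)\le\varepsilon^4\quad\text{and}\quad\hat\sigma_1^2(M^\omega)\le\eta.\tag{8}$$

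Admissible curves can differ widely, so we let each peptide choose among a few of them. Let $\hat v_j(f)$ be the sample variance of $B_j-f$ on $I_1$. Start from $M=0$, and stop there if no curve is admissible. Otherwise repeat the following steps $L=\lceil1/\varepsilon\rceil$ times.

1. Choose an admissible $\omega$ that maximizes $\operatorname{avg}_j\{\hat v_j(M_j)-\hat v_j(M_j^\omega)\}_+$.
2. Replace $M_j$ by $M_j^\omega$ for each $j$ where this lowers $\hat v_j$.

Only the values of $\omega$ at observed abundances enter these steps. The search can thus be restricted to a compact, finite-dimensional set of step functions.

**Theorem 2.6 (Oracle power without identification).** *Let Assumptions 2.2 and 2.4 hold, and let*

$$p^3/(n\rho)\to\infty.$$

*Use the candidate produced by the search, and put $\bar V_j=\min(V_j^*,V_j^0)$. Then $\operatorname{avg}_j(V_j-\bar V_j)_+\to0$ in probability. Moreover, for every $c>0$ and $\alpha\in(0,1/2)$,*

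$$\frac1p\sum_{j:\,\sqrt n\tau_j\ge c}\left\{\Phi\left(\frac{\sqrt n\,\tau_j}{\bar V_j^{1/2}}-z_\alpha\right)-\Pr(\mathsf p_j\le\alpha)\right\}_+\longrightarrow0.\tag{9}$$

*If Assumption 2.4 fails, both conclusions still hold with $V_j^0$ in place of $\bar V_j$.*

**Remark 2.7.** Taking $\rho=p$ shows that $p\gg n^{1/2}$ always suffices. With bounded $\rho$, $p\gg n^{1/3}$ suffices. The joint law of $(Y,U)$ is otherwise unrestricted, and the selected curves need not converge to $\omega^*$.

**Remark 2.8.** Moon et al. allow the propensity score to depend directly on the phenotype, which (1) excludes. Some such exclusion is needed here. If detection may depend freely on both $Y_j$ and $A$, a small change in abundance can be reproduced by a change in detection.

## 3. Multiple testing procedure for peptides

### 3.1 The input data and the algorithm

Divide a panel of $N$ peptides into groups of size $p$. The curve need only be shared within a group, so groups may be formed from peptides with similar physical properties. The imputation rule for a peptide reads $W$ and the recorded data outside its group. When $N\gg\sqrt n$, groups can be chosen so that this withholds a vanishing fraction of the panel. The missingness mechanism of the auxiliary peptides is not modeled.

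**Algorithm 1.**

*Input:* observed abundances, detection indicators, covariates, trained functions $g_j,h_j$, a level $\alpha<1/2$, and a minimum discovery fraction $\varsigma\in(0,1)$.

1. For each group:
   - compute $B_j$ and the family (7) on $I_0$;
   - fit a candidate $M$ on $I_1\cup I_2$;
   - apply the bias check (4) on $I_3\cup I_4$;
   - compute the p-values (5) on $I_5$.
2. Apply the procedure of Benjamini and Hochberg (1995) at level $\alpha$ to all $N$ p-values.
3. Report the rejections if there are at least $\varsigma N$ of them.

### 3.2 False discovery rate

The next result applies arguments of Benjamini and Yekutieli (2001) and Armstrong (2022) to Theorem 2.3. Let $R_0(t)=N^{-1}\#\{j\in\mathcal H_0:\mathsf p_j\le t\}$, where $\mathcal H_0$ now refers to the whole panel.

**Corollary 3.1.** *Let (1) and Assumption 2.2 hold in every group. Under any dependence between peptides, Algorithm 1 satisfies*

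$$\limsup_n\ \mathrm{FDR}\le\alpha\{1+\log(1/\varsigma)\}.$$

*If $\operatorname{Var}R_0(t)\to0$ for each $t\le\alpha$, the bound is $\alpha$.*

The logarithmic factor is the usual allowance for arbitrary dependence and is unrelated to missingness. The corollary does not require the shared curve model to be correct or the search to be solved exactly.

## 4. Smaller groups do not allow a gain from imputation

The threshold in Theorem 2.6 cannot be lowered. This remains true for procedures that need only be valid within the shared curve model.

**Theorem 4.1 (Sharpness).** *Let $\rho$ be an integer dividing $p$, and suppose $p^3\le\Lambda n\rho$ for a constant $\Lambda$. Fix $0<c\le1/(3200\sqrt\Lambda)$. For large $n$, there are functions $g_j,h_j$ and laws $P^S$, indexed by $S\subseteq\{1,\dots,p\}$, with the following properties.*

*(i) Each $P^S$ satisfies Assumptions 2.2 and 2.4 with $K=4$ and has $\mathcal H_0=S$. For $j\notin S$,*

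$$\sqrt n\,\tau_j=c,\qquad V_j^0=2+o(1),\qquad V_j^*\le 8/5.$$

*(ii) Let $\phi_1,\dots,\phi_p$ be any tests based on all the data such that $\max_Sp^{-1}\sum_{j\in S}(\mathbb E_{P^S}\phi_j-\alpha)\le o(1)$. If $S$ is a uniformly random subset, then*

$$\operatorname{avg}_j\ \mathbb E[\phi_j\mid j\notin S]\le\Phi(c/\sqrt2-z_\alpha)+o(1).$$

The bound in (ii) is the power of the test without imputation. The oracle has asymptotic power at least $\Phi(c/\sqrt{8/5}-z_\alpha)$, which is strictly larger. Hence no procedure that holds the average level can satisfy (9) throughout the model.

## 5. Discussion

Under unrestricted self-censoring, the value of imputation depends on which error is controlled. Tests that are valid one at a time cannot use it. Tests that are valid on average can use it as well as if the detection curve were known, once enough peptides share that curve. They remain valid when no curve is shared.

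The results have limits. They concern testing, and outside MAR the parameter $\tau_j$ is not a full-data effect size. A vanishing fraction of the p-values may be poorly calibrated. For this reason the FDR guarantee concerns a nonvanishing fraction of discoveries, and we make no claim about familywise error.

The work is also theoretical, and we report no simulations or data analysis. The tuning sequences were chosen to reach the sharp threshold, and they converge slowly. The search over $\Omega$ is nonconvex, and we do not give a polynomial-time algorithm for it. The bias check needs only one inner product and one eigenvalue, and it can be applied to the output of any heuristic search. Calibrating it for moderate sample sizes is the main practical question left open.

## Appendix A. Proof

### A.1 Proof of Theorem 2.1

**Part 1: a law that imitates the auxiliary data.** For $g=\pm1$, let $\mathbb E_g$ be expectation under $P_0$ given $A=g$ and $C=0$. Conditioning on $C$ does not change the law of $U$ given $(A,Y)$. The number $\bar s=\mathbb E_gs(Y)$ does not depend on $g$.

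The operator $\mathcal K\varphi=\mathbb E_g[\mathbb E_g[\varphi(U)\mid Y]\mid U]$ is a self-adjoint contraction on square-integrable functions of $U$. If $\mathcal K\varphi=\varphi$, then conditioning on $Y$ preserves the norm of $\varphi(U)$. So $\varphi(U)$ is a function of $Y$, and is constant by assumption. The range of $\mathrm{Id}-\mathcal K$ is therefore dense in the centered functions.

Given $\iota>0$, we can thus choose bounded $\varphi_g$ such that $k_g=\varphi_g(U)-\mathbb E_g[\varphi_g(U)\mid Y]$ satisfies

$$\mathbb E_g\big\{\mathbb E_g[k_g-g(s-\bar s)\mid U]\big\}^2\le\iota^2.$$

Also $\mathbb E_{P_0}[k_A\mid A,Y,C]=0$. Let $\tilde P_n$ have density $1+n^{-1/2}(1-C)k_A$ with respect to $P_0$.

**Part 2: the tests hold their level at $\tilde P_n$.** Fix $\Gamma>\max_g\sup|k_g|$ and $n>4\Gamma^2$. For a measurable $v:\mathbb R\to\{\pm1\}$, let $P^v$ have $P_0$-density proportional to

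$$f_v=\{1+v(Y)k_A/\Gamma\}\,\{1+n^{-1/2}(1-C)\Gamma v(Y)\}.$$

The first factor does not involve $C$. Hence the odds of missingness under $P^v$ equal those under $P_0$ times $1+n^{-1/2}\Gamma v(Y)$, and depend only on $Y$. The first factor also has conditional mean one given $(A,Y,C)$. Hence $A$ remains a fair sign independent of $Y$. So every $P^v$ is a null law.

Cut the line into $T$ intervals of equal $Y$-probability, and let $v$ take independent fair signs on them. The normalizing constant $P_0f_v$ lies in $[1/2,3/2]$, with mean one and variance $O(1/T)$.

With $P_0$-probability at least $1-n^2/T$, the $n$ abundances fall in distinct intervals. On that event, the average over $v$ of the product of $f_v$ over the sample is the product of $1+n^{-1/2}(1-C)k_A$. All these products are bounded for fixed $n$. Letting $T\to\infty$ gives

$$\mathbb E_{\tilde P_n}\phi_n=\lim_T\mathbb E_v\mathbb E_{P^v}\phi_n\le\alpha+o(1).$$

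**Part 3: power.** The observed-data densities of $P_n$ and $\tilde P_n$ relative to $P_0$ both have the form $1+n^{-1/2}\times(\text{bounded score})$. The difference of the two scores is

$$AG+(1-C)\,\mathbb E_A[A(s-\bar s)-k_A\mid U].$$

Its $L_2$ norm $\varrho$ is at most $(\mathbb EG^2)^{1/2}+\iota$. By Taylor expansion and the central limit theorem, the log likelihood ratio tends to $N(-\varrho^2/2,\varrho^2)$ under $\tilde P_n$ and to $N(\varrho^2/2,\varrho^2)$ under $P_n$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(\varrho-z_\alpha)$. Now let $\iota\to0$.

The sign-flip test is exact, because $G\perp A$ under every null law. It attains the bound because $\mathbb E_{P_n}[AG]=n^{-1/2}\mathbb E_{P_0}G^2$. ∎

### A.2 Auxiliary results

Let $\mathbb G_l=\sqrt m(\mathbb P_l-P)$ for $l\le4$. We use three published facts.

- **(F1)** For every probability measure and fixed $v\ge1$, the $L_v$ bracketing entropy of $\Omega$ at radius $t$ is $O(1/t)$, with a constant free of the measure (van der Vaart and Wellner, 1996, Theorem 2.7.5).
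- **(F2)** Suppose a uniformly bounded class has $L_2(P)$ bracketing entropy $O(1/x)$ at every radius $x$, and its members satisfy $Pf^2\le t^2\lesssim1$. Then $\mathbb E\sup_f|\mathbb G_lf|\lesssim\sqrt t+1/(t\sqrt m)$ (ibid., Lemma 3.4.2).
- **(F3)** For independent positive semidefinite $D\times D$ matrices $Z_i$ with norms at most $R$, $\ \mathbb E\lambda_{\max}(\sum Z_i)\le(e-1)\lambda_{\max}(\sum\mathbb EZ_i)+R\log D$ (Tropp, 2015, Theorem 5.1.1).

For an $\mathbb R^p$-valued function $M$, put

$$b(M)=\sqrt m\,PM,\qquad\sigma^2(M)=\sup_{\|u\|\le1}P\langle u,M\rangle^2=p^{-1}\lambda_{\max}(PMM^T).$$

Then $\sigma$ is a seminorm, and $\sigma^2(M)\le P\|M\|^2$. The same holds for $\hat\sigma_l$ with $\mathbb P_l$ in place of $P$.

**Lemma A.1.** *Let $M$ be nonrandom with bounded components.*

*(i) If $\|b(M)\|^2>2\varepsilon^2$, then $M$ passes (4) with probability $O(\varepsilon)$.*

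*(ii) If $\|b(M)\|^2=o(\varepsilon^2)$ and $\sigma^2(M)=o(\varepsilon^5)$, then it passes with probability tending to one.*

*Proof.* We have $Q_{34}=\langle b+\mathbb G_3M,\,b+\mathbb G_4M\rangle$, where the two noise vectors are independent and centered. Hence

$$\mathbb EQ_{34}=\|b\|^2,\qquad\operatorname{Var}Q_{34}\le\sigma^2\big(2\|b\|^2+P\|M\|^2\big).$$

For (i), suppose first that $\sigma^2\le2\varepsilon^5$. Chebyshev's inequality gives $\Pr(Q_{34}\le\varepsilon^2)\lesssim\varepsilon^5(1+\|b\|^2)/\|b\|^4\lesssim\varepsilon$.

If instead $\sigma^2>2\varepsilon^5$, take $u$ attaining $\sigma^2$. Then $\mathbb P_3\langle u,M\rangle^2$ has mean $\sigma^2$ and variance $O(\sigma^2/m)$. So $\Pr(\hat\sigma_3^2\le\varepsilon^5)\lesssim1/(m\varepsilon^5)\lesssim\varepsilon$.

For (ii), the display gives $Q_{34}=o_P(\varepsilon^2)$. Bounding the operator norm of $(\mathbb P_3-P)MM^T$ by its Frobenius norm gives $\mathbb E\hat\sigma_3^2\le\sigma^2+O(m^{-1/2})=o(\varepsilon^5)$. ∎

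Let $\Delta=(\log n/m)^{1/2}$, and let $\hat F_j$ be the empirical law of the observed values of $Y_j$ in $I_0$.

**Lemma A.2.** *Under Assumption 2.2 there is an event $\mathcal E$, determined by $I_0$ and of probability tending to one, on which the following hold for all $j$ and all $\omega,\omega'\in\Omega$.*

*(i) $|\hat\theta-\theta|+|\hat\zeta_j-\zeta_j|+|\hat\lambda_j-\lambda_j|\lesssim\Delta$ and $|PB_j-\tau_j|\lesssim\Delta^2$. The smallest eigenvalue of $\mathbb P_0[C_jXX^T]$ is bounded away from zero.*

*(ii) $|\hat\gamma_j(\omega)|\lesssim1$ and $|\hat\gamma_j(\omega)-\hat\gamma_j(\omega')|\lesssim\hat F_j|\omega-\omega'|$.*

*(iii) If Assumption 2.4(a) holds, then*

$$\sup|M_j^{\omega^*}-M_j^*|\lesssim\Delta,\qquad|PM_j^{\omega^*}|\lesssim\Delta^2,\qquad\sigma^2(M^{\omega^*})\lesssim p^{-1}+\Delta^2.$$

*Proof.* (i) The matrices $P[C_jXX^T]$ and $P[(1-C_j)XX^T]$ have eigenvalues at least $K^{-2}$. By Hoeffding's inequality and $p\le n^K$, all sample moments in the regressions are within $O(\Delta)$ of their means, with probability tending to one. This gives the coefficient and eigenvalue bounds. Since $a$ and $G_j-\zeta_j^TX$ are orthogonal to $X$,

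$$PB_j-\tau_j=(\hat\theta-\theta)^TP[XX^T](\hat\zeta_j-\zeta_j).$$

(ii) Put $x=\gamma^TX$. Since $e^x/K\ge(K+1)x_+-O(1)$, the objective in (6) is at least

$$\mathbb P_0[(K+1)C_jx_+-(1-C_j)x]-O(1).$$

By Assumption 2.2(c), the population version of this average is at least $P|x|/K$. Also $P|x|\ge Px^2/(K|\gamma|)\ge|\gamma|/K^2$. The average is positively homogeneous and Lipschitz in $\gamma$. Hoeffding's inequality on a fixed net of the unit sphere shows that it is at least $|\gamma|/(2K^3)$ for all $\gamma$ and $j$, with probability tending to one. The objective at zero is at most $K$, so the minimizers are bounded.

By (i), the objective is uniformly strongly convex on bounded sets. For the curve $\omega$, its gradient at $\hat\gamma_j(\omega')$ is $\mathbb P_0[C_j(\omega-\omega')e^{\hat\gamma_j(\omega')^TX}X]$. This proves the Lipschitz bound.

(iii) For the curve $\omega^*$, the gradient at $\gamma_j$ is the centered average $\mathbb P_0[(C_j/\pi_j-1)X]$. It is $O(\Delta)$ for all $j$, with probability tending to one. So $|\hat\gamma_j(\omega^*)-\gamma_j|\lesssim\Delta$, which gives the first bound.

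Since $J_j$ is a function of $(W,U)$,

$$PM_j^{\omega^*}=P\big[(1-C_j)\{e^{(\hat\gamma_j(\omega^*)-\gamma_j)^TX}-1\}J_j\big].$$

Linearize the exponential and replace $J_j$ by $ah_j-\lambda_j^TX$, at a cost of $O(\Delta^2)$. What remains is zero by the normal equations for $\lambda_j$.

Finally, conditional independence of the $C_j$ makes the $M_j^*$ orthogonal. So $\sigma^2(M^*)\lesssim1/p$, and the last bound follows from the first. ∎

**Lemma A.3.** *Let $\chi_j$ be fixed, uniformly bounded functions. Let $\mathcal F_j$ consist of the functions $C_j\omega(Y_j)e^{\gamma^TX}\chi_j$, with $\omega\in\Omega$ and $\gamma$ in a fixed ball. Then $\mathbb E\sup_{\mathcal F_j}|\mathbb G_lf|^4\lesssim1$. For $m^{-1/3}\le r\le1$,*

$$\mathbb E\sup\ \operatorname{avg}_j\{\mathbb G_l(f_j-f_j')\}^2\lesssim r^{1/4},$$

*where the supremum is over all choices $f_j,f_j'\in\mathcal F_j$ with $\operatorname{avg}_jP(f_j-f_j')^2\le r^2$.*

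*Proof.* By (F1), $\mathcal F_j$ and its class of differences satisfy the entropy condition in (F2). The fourth-moment bound follows from (F2) and the bounded differences inequality.

Let $Z_j(t)$ be the supremum of $|\mathbb G_l(f-f')|$ over pairs in $\mathcal F_j$ at $L_2(P)$ distance at most $t$. For $m^{-1/3}\le t\le1$, (F2) gives $\mathbb EZ_j(t)\lesssim\sqrt t$. By Hölder's inequality,

$$\mathbb EZ_j(t)^2\le\{\mathbb EZ_j(t)\}^{2/3}\{\mathbb EZ_j(t)^4\}^{1/3}\lesssim t^{1/3}.$$

For any allowed choice, at most a fraction $r^2/t^2$ of the pairs are farther apart than $t$. By the Cauchy–Schwarz inequality, the supremum is at most

$$\operatorname{avg}_jZ_j(t)^2+(r/t)\{\operatorname{avg}_jZ_j(\infty)^4\}^{1/2}.$$

Take $t=r^{3/4}$. ∎

### A.3 Proof of Theorem 2.3

Apply Lemma A.1(i) conditionally on $I_0,I_1,I_2$. With probability tending to one, $n\|P\hat M\|^2\le2\varepsilon^2n/m\le2\varepsilon$. Lemma A.2(i) and $n\Delta^4=o(\varepsilon)$ then give the bias bound.

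Let $\mathcal G=\{j:\sqrt n\,|\operatorname{bias}_j|\le\varepsilon^{3/8}\}$. By Markov's inequality, the fraction of peptides outside $\mathcal G$ is $O_P(\varepsilon^{1/4})$.

Condition on $I_0,\dots,I_4$, on the event that $\mathcal E$ holds and $M$ is bounded. Each $\hat\tau_j$ is then an average of bounded independent variables with variance $V_j$. Its Berry–Esseen error is $O\{(nV_j)^{-1/2}\}$, and $\mathbb E|\hat V_j-V_j|\lesssim n^{-1/2}$. The following statements about conditional probabilities hold uniformly over $j\in\mathcal G$.

- **(a)** If $V_j\ge\sqrt\varepsilon$, then $\Pr(\mathsf p_j\le t)=\Phi(\sqrt{n'}\tau_j/V_j^{1/2}-z_t)+o(1)$. Indeed, the standardized bias is at most $\varepsilon^{1/8}$, and $\max(\hat V_j,\sqrt\varepsilon)/V_j\to1$ in probability.
- **(b)** If $V_j<\sqrt\varepsilon$ and $\tau_j=0$, then $\Pr(\mathsf p_j\le t)\le t+o(1)$. Rejection requires the centered numerator in (5) to be at least $\varepsilon^{1/4}(z_t-\varepsilon^{1/8})$. Use the Berry–Esseen bound if $V_j\ge\varepsilon$, and Chebyshev's inequality otherwise.
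- **(c)** If $V_j<\sqrt\varepsilon$ and $\sqrt n\tau_j\ge c$, then $\Pr(\mathsf p_j\le t)\to1$. The numerator exceeds $c/2$ with probability tending to one, and the denominator tends to zero.

Under (1), $\tau_j=0$ for $j\in\mathcal H_0$. Statements (a) and (b) give the result after taking expectations. Statement (c) is used in Section A.5. ∎

### A.4 Proof of Theorem 2.5

By Lemma A.2(iii), the candidate has $\|b\|^2\lesssim m\Delta^4=o(\varepsilon^2)$ and $\sigma^2=o(\varepsilon^5)$. By Lemma A.1(ii), it passes with probability tending to one. Lemma A.2(i) and (iii) give the first assertion.

Let $\hat\delta_j$ be the estimate used in $g_j$. Since $\mathbb E[a\mid X]=0$,

$$\tau_j=\mathbb E[a(\delta_j/\hat\delta_j)Y_j]=\beta_j\,\mathbb E[a^2\delta_j/\hat\delta_j]=\beta_j\{\mathbb Ea^2+o(1)\}.$$

Replacing the estimates in $g_j,h_j$ by their targets changes $V_j^*$ by $o(1)$. After this replacement, $\mathbb E[ah_j\mid X]=\beta_j\mathbb E[a^2\mid X]$, so $|\lambda_j|\lesssim|\beta_j|$. Also $Y_j-\zeta_j^TX=e_j+\beta_ja$. By (3),

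$$B_j^*-M_j^*=a\{e_j+(C_j/\delta_j-1)(Y_j-\nu_j)\}+O(|\beta_j|).$$

Given $(W,U,Y)$, the factor $C_j/\delta_j-1$ has mean zero and variance $1/\delta_j-1$. The variance formula follows. ∎

### A.5 Proof of Theorem 2.6

The hypothesis gives $\kappa\to\infty$. Put $r=\kappa^{-1/4}$. The definitions imply

$$n^{1/3}\le d\le n^{1/2},\quad\eta\ge n^{-13/24},\quad p^{-1}=o(\eta),\quad r\ge n^{-1/48},\quad r^{1/8}=o(\varepsilon^4).$$

We work on $\mathcal E$ and write $b(\omega)=b(M^\omega)$. Expectations concerning $I_1$ and $I_2$ are conditional on $I_0$.

Let $\tilde F=\operatorname{avg}_j(F_j+\hat F_j)/2$. By (F1), for each $t\in(0,1)$ there is a partition $\mathcal P(t)$ of $\Omega$ into $e^{O(1/t)}$ cells, determined by $I_0$. Each cell lies in a bracket whose width $w$ satisfies $0\le w\le K$ and $\tilde Fw^4\le t^4$. By Lemma A.2(ii), any two curves in one cell satisfy

$$|M_j^\omega-M_j^{\omega'}|\le D_j,\qquad P\|D\|^2\lesssim t^2,\tag{10}$$

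where $D_j$ is a constant multiple of $C_jw(Y_j)+\hat F_jw$.

**Part 1: admissible curves have small $\sigma$.** For a bounded nonnegative $f$, Bernstein's inequality gives

$$\mathbb P_1f\le2Pf+\eta\quad\text{and}\quad Pf\le2\mathbb P_1f+\eta,$$

except with probability $2e^{-c_0m\eta}$, for a constant $c_0>0$.

In each cell of $\mathcal P(\sqrt\eta)$, fix a curve $\omega_0$ and a unit vector $u_0$ attaining $\sigma(M^{\omega_0})$. Apply the inequalities to $\langle u_0,M^{\omega_0}\rangle^2$ and to $\|D\|^2$. Because $m\eta^{3/2}\ge\varepsilon n^{3/16}\to\infty$, they hold in all cells with probability tending to one.

If a cell contains an admissible $\omega$, then (8) and (10) give $\hat\sigma_1(M^{\omega_0})\lesssim\sqrt\eta$. It follows that $\sigma(M^{\omega_0})\lesssim\sqrt\eta$, and then $\sigma(M^\omega)\lesssim\sqrt\eta$. So for a constant $K_1$, with probability tending to one, every admissible curve lies in

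$$\Omega_1=\{\omega\in\Omega:\sigma^2(M^\omega)\le K_1\eta\}.$$

This set is determined by $I_0$.

**Part 2: the bias vectors lie near a small family of subspaces.** Let $k=\lceil d/r\rceil$, and fix a curve $\omega_0$ in each cell of $\mathcal P(1/k)$. For $\omega$ in that cell, put

$$\psi=\omega-\omega_0,\qquad x_j=(F_j+\hat F_j)|\psi|,\qquad\ell_j=e^{\hat\gamma_j(\omega_0)^TX},\qquad\Sigma_j=\mathbb P_0[C_j\omega_0\ell_jXX^T].$$

Curves are evaluated at $Y_j$. Jensen's inequality gives $\operatorname{avg}_jx_j^4\lesssim k^{-4}$.

Subtract the first-order conditions of (6) at $\omega$ and $\omega_0$, and expand the exponential. By Lemma A.2(ii),

$$\hat\gamma_j(\omega)-\hat\gamma_j(\omega_0)=-\Sigma_j^{-1}\mathbb P_0[C_j\psi\ell_jX]+O(x_j^2).$$

Substituting into (7) gives

$$b_j(\omega)-b_j(\omega_0)=\sqrt m\,(\mathcal L\psi)_j-y_j^T\mathbb G_0[C_j\psi\ell_jX]+O(\sqrt m\,x_j^2),\tag{11}$$

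where $y_j=\Sigma_j^{-1}P[C_j\omega_0\ell_jJ_jX]$ is bounded and

$$(\mathcal L\psi)_j=P[C_j\psi\ell_j(J_j-y_j^TX)].$$

As a vector in $\mathbb R^p$, the last term of (11) has norm $O(\sqrt m/k^2)=O(n^{-1/6})$. The middle term has norm $O_P(r^{1/8})$, uniformly over cells and curves. This follows from Lemma A.3 with $\chi_j$ a coordinate of $X$, since $1/k\le r$. The supremum in that lemma covers the data-dependent choices of $\omega_0$ and $\ell_j$.

We can write $(\mathcal L\psi)_j=\int\psi\,\varphi_j\,dF_j$ with bounded $\varphi_j$. Regard $\mathcal L$ as an operator from $L_2(\bar F)$ to $(\mathbb R^p,\|\cdot\|)$. Its norm is $O(1)$ by Jensen's inequality. By Assumption 2.4(b), its squared Hilbert–Schmidt norm is

$$\operatorname{avg}_j\int\Big(\varphi_j\frac{dF_j}{d\bar F}\Big)^2d\bar F\lesssim\rho.$$

So its $(k+1)$th singular value is $O\{\min(1,\sqrt{\rho/k})\}$. The $L_2(\bar F)$ norm of $\psi$ is $O(1/k)$. The distance from $\sqrt m\,\mathcal L\psi$ to the span of the leading $k$ left singular vectors is therefore

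$$\lesssim\frac{\sqrt n}{k}\min\big(1,\sqrt{\rho/k}\big)\le r,$$

by the definition of $d$.

Add $b(\omega_0)$ to this span. We obtain $e^{O(k)}$ subspaces of dimension at most $k+1$, determined by $I_0$. Uniformly in $\omega$, the vector $b(\omega)$ is within $O_P(r^{1/8})$ of one of them. Let $\mathcal U$ be the union of $r$-nets of their unit spheres, so that $\log\#\mathcal U\lesssim k\log(3/r)$.

**Part 3: a uniform expansion of $Q_{12}$.** For $l=1,2$, put $\xi_l(\omega)=\mathbb G_lM^\omega$. Form $\mathcal N$ by taking one member of $\Omega_1$ from each cell of $\mathcal P(r)$ that meets $\Omega_1$. Let $\bar\omega\in\mathcal N$ be the representative of $\omega\in\Omega_1$. By (10) and Lemma A.3,

$$\sup_{\Omega}\|\xi_l(\omega)\|=O_P(1),\qquad\sup_{\Omega_1}\|\xi_l(\omega)-\xi_l(\bar\omega)\|=O_P(r^{1/8}).\tag{12}$$

Apply (F3) to the block-diagonal matrices with blocks $M^{\bar\omega}(M^{\bar\omega})^T/(pm)$, $\bar\omega\in\mathcal N$. This gives

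$$\mathbb E\max_{\mathcal N}\hat\sigma_l^2(M^{\bar\omega})\lesssim\eta+\frac{\log(p\,\#\mathcal N)}m\lesssim\eta.$$

After symmetrization, $\langle u,\xi_l(\bar\omega)\rangle$ is conditionally sub-Gaussian, with variance proxy at most $\hat\sigma_l^2(M^{\bar\omega})$ for unit $u$. The maximal inequality for finitely many sub-Gaussian variables yields

$$\mathbb E\max_{u\in\mathcal U,\ \bar\omega\in\mathcal N}|\langle u,\xi_l(\bar\omega)\rangle|\lesssim\sqrt{\eta k\log(3/r)}\lesssim\sqrt{r\log(3/r)}\lesssim r^{1/8}.\tag{13}$$

Here we used $\eta d=r^2$.

By Part 2, we can write $b(\omega)=\beta u+e$, with $u\in\mathcal U$, $0\le\beta\le\|b(\omega)\|$ and $\|e\|\le r\|b(\omega)\|+O_P(r^{1/8})$. Together with (12) and (13), this gives, uniformly on $\Omega_1$,

$$|\langle b(\omega),\xi_l(\omega)\rangle|\le O_P(r^{1/8})\{1+\|b(\omega)\|\}.$$

For $l=2$, condition also on $I_1$, and add to $\mathcal U$ the unit vectors in the directions of $\xi_1(\bar\omega)$, $\bar\omega\in\mathcal N$. The bound (13) is unchanged. With (12), it gives $\sup_{\Omega_1}|\langle\xi_1(\omega),\xi_2(\omega)\rangle|=O_P(r^{1/8})$.

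Since $Q_{12}=\langle b+\xi_1,b+\xi_2\rangle$, we conclude that

$$\sup_{\omega\in\Omega_1}\frac{\big|Q_{12}(M^\omega)-\|b(\omega)\|^2\big|}{1+\|b(\omega)\|}=O_P(r^{1/8})=o_P(\varepsilon^4).\tag{14}$$

By Part 1, (8) and (14), with probability tending to one every admissible curve satisfies

$$\|b(\omega)\|^2\le2\varepsilon^4,\qquad\sigma^2(M^\omega)\le K_1\eta.\tag{15}$$

**Part 4: the true curve is admissible.** Lemma A.2(iii) gives $\sigma^2(M^{\omega^*})=o(\eta)$ and $\|b(\omega^*)\|^2=o(\varepsilon^4)$. So $\omega^*\in\Omega_1$, and (14) gives $Q_{12}(M^{\omega^*})=o_P(\varepsilon^4)$. By (F3), $\hat\sigma_1^2(M^{\omega^*})=o_P(\eta)$. Thus (8) holds at $\omega^*$ with probability tending to one.

**Part 5: the candidate passes the check.** Each nonzero component of the final $M$ comes from one of $L$ admissible curves. By (15),

$$\|b(M)\|^2\le2L\varepsilon^4=o(\varepsilon^2).$$

Split a unit vector $u$ into $L$ pieces according to the curve used in each coordinate. The norms of the pieces sum to at most $\sqrt L$. Hence $\sigma^2(M)\le LK_1\eta=o(\varepsilon^5)$, using $\eta\le n^{-1/3}$. By Lemma A.1(ii), $\hat M=M$ with probability tending to one.

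**Part 6: variance and power.** The $L$ rounds together lower $\operatorname{avg}_j\hat v_j$ by at most its initial value, which is $O(1)$. So some round lowers it by $O(1/L)$. The curve $\omega^*$ was available in that round, and later rounds never raise any $\hat v_j$. The final candidate therefore satisfies

$$\operatorname{avg}_j\{\hat v_j(M_j)-\hat v_j(M_j^{\omega^*})\}_+\lesssim\varepsilon,\qquad\hat v_j(M_j)\le\hat v_j(0).\tag{16}$$

Apply (F2) to the functions $B_j-f$ and their squares, for $f\in\{0\}\cup\{M_j^\omega:\omega\in\Omega\}$. This gives

$$\operatorname{avg}_j\sup_f|\hat v_j(f)-\operatorname{Var}_P(B_j-f)|=O_P(m^{-1/2}).$$

By Lemma A.2, $\operatorname{Var}_P(B_j)=V_j^0+O(\Delta)$ and $\operatorname{Var}_P(B_j-M_j^{\omega^*})=V_j^*+O(\Delta)$. Hence $\operatorname{avg}_j(V_j-\bar V_j)_+\to0$ in probability.

The comparison with $V_j^0$ uses only the second inequality in (16) and these variance approximations. It needs only Assumption 2.2, and it holds whether or not the check is passed.

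Finally, $\Phi(x/\sqrt v-z_\alpha)$ is nonincreasing in $v$. With value one at $v=0$, it is uniformly continuous on $x\ge c/2$ and bounded $v\ge0$. Replacing $x$ by $x\sqrt{n'/n}$ changes it by $o(1)$ uniformly. Statements (a) and (c) of Section A.3 now give (9). ∎

### A.6 Proof of Corollary 3.1

Theorem 2.3 is uniform over groups, so $\mathbb ER_0(t)\le t+o(1)$ for each $t\in(0,\alpha]$. If a fraction $x\ge\varsigma$ of the hypotheses is rejected, the false discovery proportion is

$$\frac{R_0(\alpha x)}x=R_0(\alpha x)\Big(1+\int_x^1\frac{du}{u^2}\Big)\le R_0(\alpha)+\int_\varsigma^1\frac{R_0(\alpha u)}{u^2}\,du.$$

Taking expectations and using dominated convergence gives the first bound.

Under the variance condition, $R_0(t)\le t+o_P(1)$ for each $t$. By monotonicity this holds uniformly on $[\alpha\varsigma,\alpha]$. The false discovery proportion is then at most $\alpha+o_P(1)$. ∎

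### A.7 Proof of Theorem 4.1

Put $s=p/\rho$, $k=400s$ and $t=c/\sqrt n$. Write $[f]$ for the average of a function over its finite domain.

**Part 1: sign functions with bounded duals.** Draw functions $f_1,\dots,f_s$ on $100s$ points, with independent fair signs as values. For a Euclidean unit vector $x$, Khintchine's inequality gives $\mathbb E|\sum_jx_jf_j(1)|\ge2^{-1/2}$ (Szarek, 1976). By symmetrization and contraction,

$$\mathbb E\sup_{|x|=1}\Big\{\mathbb E\Big|\sum_jx_jf_j(1)\Big|-\Big[\,\Big|\sum_jx_jf_j\Big|\,\Big]\Big\}\le2\sqrt{\frac s{100s}}=\frac15.$$

So some realization satisfies $[\,|\sum_jx_jf_j|\,]\ge|x|/2$ for all $x$. Fix it.

For any $S'\subseteq\{1,\dots,s\}$, the functional $\sum_jx_jf_j\mapsto\sum_{j\in S'}x_j$ then has norm at most $2\sqrt s$ on a subspace of $L_1$. By the Hahn–Banach theorem there is a function $\psi$ with

$$\sup|\psi|\le2\sqrt s,\qquad[\psi f_j]=1\{j\in S'\}.$$

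Replace each point by four consecutive points, and multiply the values of $f_j$ and $\psi$ on them by $+1,-1,-1,+1$. The displayed properties persist. The functions now live on $k$ consecutive points and are orthogonal to affine functions.

**Part 2: the laws.** Divide $\{1,\dots,400p\}$ into $\rho$ consecutive windows of length $k$. Assign $s$ peptides to each window, together with translated copies of $f_1,\dots,f_s$. Write $f_j$ for the function of peptide $j$. Given $S$, let $\psi$ on each window be the function from Part 1 for the members of $S$ assigned to it.

Let $\ell(y)=2-y/(400p)$, and let $\bar\ell\in[1,2]$ be its average over the window containing $y$. Define

$$\omega^*=\ell-t\bar\ell\psi,\qquad w=\omega^*/\bar\ell.$$

We have $p\sqrt s=(p^3/\rho)^{1/2}\le\sqrt{\Lambda n}$. The bound on $c$ therefore gives

$$|t\bar\ell\psi|\le4t\sqrt s\le\frac1{800p}.$$

Consecutive values of $\ell$ differ by $1/(400p)$. So $\omega^*$ is nonincreasing, and it extends to a step function in $\Omega$. On the window of peptide $j$,

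$$[w]=1,\qquad[wf_j]=-t\,1\{j\in S\},\qquad|w-1|\le0.51.\tag{17}$$

Let $X=1$, let $A$ be a fair sign, and put $t_j=t\,1\{j\notin S\}$. Given $A$, draw the pairs $(Y_j,C_j)$ independently. For $y$ in the window of peptide $j$, set

$$\Pr(Y_j=y,C_j=1\mid A)=\frac{1+t_jAf_j(y)}{2k},\qquad\Pr(Y_j=y,C_j=0\mid A)=\frac{1+t_jAf_j(y)}{2k}\,w(y).$$

Each expression sums to $1/2$, because $[f_j]=0$ and $t_j[wf_j]=0$. Define

$$U_j=f_j(Y_j)1\{A=-1\},\qquad U=(U_1,\dots,U_p),\qquad G_j=2C_jf_j(Y_j),\qquad h_j=U_j.$$

Assumption 2.2 holds. Assumption 2.4(a) holds with $\gamma_j=-\log\bar\ell$. Each $F_j$ is uniform on its window, so $F_j\le\rho\bar F$. The null set is $S$, and $\tau_j=t_j$.

Also $\zeta_j=0$, so $V_j^0=2-t_j^2$, and $\lambda_j=O(t)$. Up to $O(t)$, the quantity $|B_j^*-M_j^*|$ equals $2C_j$ when $A=1$, and $C_j\{2-w(Y_j)\}+1-C_j$ when $A=-1$. By (17),

$$V_j^*\le1+\tfrac14[(2-w)^2]+\tfrac14+O(t)=\tfrac32+\tfrac14[(w-1)^2]+O(t)\le\tfrac85$$

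for large $n$. This proves (i).

**Part 3: the auxiliary data carry no usable information.** For $u=\pm1$, (17) and $f_j^2=1$ give

$$\Pr(C_j=0,U_j=u\mid A=-1)=\tfrac14\big[(1-t_jf_j)(1+uf_j)w\big]=\tfrac14(1-tu),$$

whether or not $j\in S$. When $A=1$, we have $U_j=0$ and $\Pr(C_j=0\mid A)=1/2$.

Thus the law of $(C_j,C_jY_j,U_j)$ given $A$ depends on $S$ only through whether $j\in S$. The likelihood ratio of the nonnull law to the null law, for one observation, is

$$1+tAC_jf_j(Y_j).$$

Given the phenotypes, the data on other peptides are independent of those on peptide $j$ and of its status. They only randomize $\phi_j$.

Under the null, $AC_jf_j(Y_j)$ takes the values $-1,0,1$ with probabilities $1/4,1/2,1/4$. Hence all peptides have the same Neyman–Pearson power function $\Psi_n$, which is concave and nondecreasing. By the central limit theorem for the log likelihood ratio, $\Psi_n(x)\to\Phi(c/\sqrt2-z_x)$ for each $x\in(0,1)$.

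Put $\alpha_j=\mathbb E[\phi_j\mid j\in S]$. Averaging the level condition over a uniform $S$ gives $\operatorname{avg}_j\alpha_j\le\alpha+o(1)$. By Jensen's inequality,

$$\operatorname{avg}_j\mathbb E[\phi_j\mid j\notin S]\le\operatorname{avg}_j\Psi_n(\alpha_j)\le\Psi_n\{\alpha+o(1)\}=\Phi(c/\sqrt2-z_\alpha)+o(1).$$

This proves (ii). ∎
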